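# The Limits of M-Estimation with Elliptical Data Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frahm, Nordhausen and Oja develop M-estimation for data missing completely at random (MCAR) and argue that missingness at random (MAR) does not suffice. We ask whether any score functions, with any finite number of auxiliary parameters, can close this gap for elliptical distributions with unknown generator. We assume smoothness and nonsingularity of the estimating equations at one MCAR model and require Fisher consistency only near that model. If records can both start late and end early, or if all patterns can occur, every component of the M-functional that is unaffected by the MAR mechanism is locally constant in location and scatter. Thus not even one mean or correlation can be estimated in this way. Near the normal distribution, the shape matrix is already out of reach if each of two variables can be missing on its own. For nested patterns, by contrast, we construct bounded scores that are unbiased for every elliptical density and every MAR mechanism. Among pattern families in which variables are lost one at a time, local M-estimation of location and shape near the normal distribution is therefore possible under MAR if and only if the patterns are nested.

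**Keywords:** Elliptical distribution; Fisher consistency; Incomplete data; Location; M-estimation; Missing at random; Scatter.

## 1. Motivation

Incomplete records and non-normal distributions often occur together. In a panel of asset returns, for example, firms enter late and leave early, and their presence may be related to their observed returns. Maximum likelihood copes with such missingness under MAR (Rubin, 1976), provided that the parametric family is known. M-estimators of location and shape cope with an unknown elliptical family. One would like to have both properties at once.

The existing M-estimators require MCAR. Frahm and Jaekel (2010) extend the estimator of Tyler (1987) to incomplete data, and Danilov et al. (2012) do the same for S-estimators. Frahm et al. (2018) give a general theory for incomplete and dependent data and introduce the power M-estimators. They conclude that MCAR cannot be relaxed to MAR, and later work refers to this conclusion (Näf et al., 2024). Their evidence is that the consistency proof breaks down under MAR and that the power M-estimators are biased in simulations. This leaves open whether better scores exist.

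Other approaches to MAR add assumptions or give up finite dimensionality. Inverse probability weighting uses a model for the mechanism (Robins et al., 1994), and Sued and Yohai (2013) use a regression model with fully observed covariates. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) treat non-monotone MAR by nonparametric methods. On the negative side, Robins and Ritov (1997) rule out uniform consistency in large nonparametric models. Their result does not decide what is possible for a fixed smooth elliptical density and a fixed smooth mechanism.

To our knowledge, no impossibility theorem for the whole class of M-estimators is available in this setting. The main difficulty is that an M-estimator may carry auxiliary parameters whose limits adapt to the generator and to the mechanism. These can indeed help. For nested patterns, which include the simulation design of Frahm et al. (2018), we remove the bias in dimension $m$ with $m-1$ auxiliary parameters (Theorem 3). For two-sided patterns, no finite number of them yields any information on location or scatter that survives MAR (Theorem 1). Theorem 2 and Corollary 1 locate the boundary near the normal distribution. All of this concerns regular estimating equations and local Fisher consistency, as defined next.

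## 2. Notation and Definitions

Let $X$ be the data vector of one individual. It has dimension $m\ge2$ and density
$$f_{\theta,g}(x)=\det\Sigma^{-1/2}\,g\big((x-\mu)^\top\Sigma^{-1}(x-\mu)\big),\qquad\theta=(\mu,\Sigma).$$
The shape matrix is $\Omega=\Sigma/\Sigma_{11}$. Regressions, standardized residuals and partial correlations are always computed from $\theta$, so they require no moments.

A *pattern* is a nonempty set $r\subseteq[m]=\{1,\dots,m\}$ of observed variables, and $r-j$ means $r\setminus\{j\}$. The family $\mathcal R$ of possible patterns always contains $[m]$.

- A *step* is a pair $r,\,r-j\in\mathcal R$ with $j\in r$. A *fork* consists of two different steps from the same $r$.
- $\mathcal R$ is *stepwise* if every incomplete pattern is the lower end of a step.
- $\mathcal R$ is *two-sided* if it is stepwise and has a fork at every $r\in\mathcal R$ with $|r|\ge2$.
- $\mathcal R$ is *nested* if it is totally ordered by inclusion.

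Dropout alone gives a nested family. Late entry together with dropout gives all intervals $\{i,\dots,j\}$, which form a two-sided family. The family of all patterns is also two-sided.

A MAR mechanism is a family $p=(p_r)_{r\in\mathcal R}$ with $\mathrm P(R=r\mid X=x)=p_r(x_r)$. It is MCAR if all $p_r$ are constant. An M-estimator $\hat\vartheta\in\mathbb R^q$ solves $\sum_{i=1}^n\psi_{R_i}(\hat\vartheta;X_{R_i})=0$, where $q$ and the $\mathbb R^q$-valued scores $\psi_r$ are arbitrary. The population score is
$$\Psi(\vartheta;\theta,g,p)=\sum_{r\in\mathcal R}\int\psi_r(\vartheta;x_r)\,p_r(x_r)\,f_{\theta,g}(x)\,dx .$$
It is bilinear in $(g,p)$, and we use it also for signed arguments. It involves only the law of one individual, so it is the same for independent and dependent samples.

Fix a *reference model* $(\theta_0,g_0,p^0)$. Here $g_0$ is positive and continuously differentiable on $[0,\infty)$, and $p^0$ is MCAR with all $p_r^0>0$. We perturb it by means of the following spaces.

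- $\mathcal D$ consists of the smooth functions on $[0,\infty)$ with compact support, and $\mathcal D_0$ of those $\gamma\in\mathcal D$ with $\int_{\mathbb R^m}\gamma(|z|^2)\,dz=0$.
- $\mathcal B$ consists of the smooth functions that are bounded together with each of their derivatives.
- $\mathcal H$ consists of the families $h=(h_r)_{r\in\mathcal R}$ with $h_r\in\mathcal B$ and $\sum_rh_r(x_r)\equiv0$.

A *neighborhood* is a set of models $(\theta,g_0+\gamma,p^0+h)$, with $\gamma\in\mathcal D_0$ and $h\in\mathcal H$, that contains the reference model and meets every finite-dimensional affine subspace in a relatively open set. An example, for small $\varepsilon$, is given by
$$|\theta-\theta_0|<\varepsilon,\qquad\sup|\gamma/g_0|<\varepsilon,\qquad\sup|h_r|<\varepsilon.$$

We impose three regularity conditions, for some open sets $A\ni\vartheta_0$ and $\Theta\ni\theta_0$.

**R1:** Each map $\vartheta\mapsto\psi_r(\vartheta;\cdot)$ is continuous from $A$ to $L^1_{\rm loc}$.

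**R2:** For $\zeta\in\mathcal B$ and $g\in\{g_0\}\cup\mathcal D$, the Lebesgue integral $\int\psi_r(\vartheta;x_r)\zeta(x_r)f_{\theta,g}(x)\,dx$ exists and is continuously differentiable on $A\times\Theta$. For $g=g_0$, its derivative in $\theta$ may be taken under the integral sign.

**R3:** At $\vartheta_0$ and the reference model, $\Psi=0$ and $H=\partial\Psi/\partial\vartheta^\top$ is nonsingular.

R3 is the nonsingularity required in condition A2 of Frahm et al. (2018). R1 and R2 allow unbounded and discontinuous scores. For example, the power M-estimators satisfy both at the normal distribution, since standardizing $x_r$ moves $\vartheta$ into the smooth factors of the integrand.

**Definition 1.** An *M-functional* is a map $T$ from a neighborhood to $A$ that is continuous on finite-dimensional affine subspaces, equals $\vartheta_0$ at the reference model, and satisfies $\Psi\big(T(\theta,g,p);\theta,g,p\big)=0$. A component of $T$ is *MAR-invariant* if it does not depend on $p$. The M-estimator is *MAR-consistent* for a parameter of $f_{\theta,g}$ if some components of an M-functional equal that parameter throughout the neighborhood.

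If $\Psi$ never has more than one root in $A$, the implicit function theorem shows that an M-functional exists. MAR-invariance is a minimal demand: the target under MAR must be the same as under MCAR, whatever that target is. Smooth functions of $\vartheta$ are covered too, since they can be appended as further components.

## 3. Limits of M-Estimation

### 3.1. A Reflection Identity

Suppose that the first component of $T$ is MAR-invariant, and denote it by $t(\theta,g)$. Call $(\theta,p)$ *regular* if $\theta\in\Theta$, the model $(\theta,g_0,p)$ lies in the neighborhood, and $H$ is nonsingular there. At such a point, the influence function of $t$ is
$$\phi_r(x_r)=-\big[H^{-1}\psi_r\big(T(\theta,g_0,p);x_r\big)\big]_1 .$$
Let $S_{r,j}$ be the reflection that keeps $x_{r-j}$ fixed and changes the sign of the residual of $x_j$ on $x_{r-j}$.

**Proposition 1.** *Assume R1–R3, and let $r,\,r-i,\,r-j$ be a fork. At every regular point, the influence function of a MAR-invariant component satisfies*
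$$\phi_r+\phi_r\circ S_{r,j}=2\phi_{r-j}\qquad\text{almost everywhere.}\tag{1}$$

Identity (1) says that $\phi_{r-j}$ is the conditional mean of $\phi_r$ for all generators at once. Auxiliary parameters can create a defect of finite rank in this identity. The proof shows that the defect must vanish when the two reflections of a fork generate a finite group. This happens on a dense set of scatter matrices, and continuity does the rest. The use of a dense set of resonances is borrowed from the argument of Poincaré (1892) against first integrals.

### 3.2. Impossibility Theorems

**Theorem 1.** *Assume R1–R3, and let $\mathcal R$ be two-sided. If $t(\theta,g)$ is a MAR-invariant component of an M-functional, then $\theta\mapsto t(\theta,g_0)$ is constant near $\theta_0$.*

Hence no regular M-estimator is MAR-consistent for even one coordinate of $\mu$, one correlation, or one regression coefficient. It fails at models that are arbitrarily close to the reference model and have the same generator outside a compact set.

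The next theorem needs much less of $\mathcal R$.

**Theorem 2.** *Assume R1–R3, and let the reference distribution be normal. The M-estimator is not MAR-consistent for $\Omega$ if*

*(i) $\mathcal R$ contains a fork, or*

*(ii) $\mathcal R$ contains a step $r,\,r-j$, and $\psi_r(\vartheta_0;\cdot)$ is real analytic outside one point.*

Part (i) applies as soon as each of two variables can be the only one missing. Part (ii) applies even if only one variable is ever missing. It covers the power and Student weight functions, and any other analytic weights.

These theorems concern finite systems of estimating equations. They do not assert that $\theta$ is unidentified, and they do not cover methods that estimate an infinite-dimensional parameter.

## 4. Estimation of Location and Shape with Nested Patterns

Let $\mathcal R$ be nested. After relabeling, each individual reports $X_1,\dots,X_M$ for a random $M\ge1$. We parametrize $(\mu,\Omega)$ by the coefficients $b_k=(b_{k0},\dots,b_{k,k-1})$ and the relative residual scales $s_k>0$ of the successive regressions, with $s_1=1$. Put
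$$z_k=\frac{x_k-b_{k0}-\sum_{l<k}b_{kl}x_l}{s_k},\qquad\xi_k=z_1^2+\dots+z_k^2,\qquad\xi_0=0 .$$

By Theorem 2(ii), analytic scores cannot succeed if $\mathcal R$ contains a step. We therefore use cutoffs. Choose smooth functions $w,\kappa\ge0$ on $[0,\infty)$ such that $w(0)>0$, $w$ vanishes on $[1,\infty)$, and $\kappa\not\equiv0$ is supported in $[2,3]$. Define
$$c_\eta(u)=(u-\eta)\kappa(u),\qquad(J_kc)(\xi)=\sqrt\xi\int_0^\xi(\xi-u)^{(k-3)/2}c^{(k-1)}(u)\,du .$$
With auxiliary parameters $\eta_2,\dots,\eta_m$, the score has the components
$$\mathbf 1\{M\ge k\}\,w(\xi_{k-1})\tanh(z_k)\,(1,z_1,\dots,z_{k-1})^\top,\qquad 1\le k\le m,\tag{2}$$
$$(J_kc_{\eta_k})(\xi_1),\qquad2\le k\le m,\tag{3}$$
$$\mathbf 1\{M\ge k\}\,w(\xi_{k-1})\,|z_k|\,c_{\eta_k}(\xi_k),\qquad2\le k\le m.\tag{4}$$

The factor $|z_k|$ and the separated supports of $w$ and $\kappa$ are the essential features. They make the conditional mean of (4), given the earlier variables, proportional to one single functional of the generator. Equation (3) sets this functional to zero, using only the variable that is always observed.

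**Theorem 3.** *Let $\mathcal R$ be nested. The score (2)–(4) is smooth and bounded in $x$, and it has the following properties.*

*(i) For every elliptical density there are $\eta_2,\dots,\eta_m$ such that the score has mean zero at the true $(\mu,\Omega)$ under every MAR mechanism.*

*(ii) At this root, $H$ is nonsingular for every normal or multivariate $t$-distribution and every MAR mechanism with $p_{[m]}>0$.*

*(iii) At every normal or $t$ reference model, R1–R3 hold and the M-estimator is MAR-consistent for $(\mu,\Omega)$.*

If $H$ is nonsingular and the individuals are independent, the sample equations have a consistent and asymptotically normal sequence of roots (van der Vaart, 1998, Theorems 5.41 and 5.42). For dependent data, asymptotic normality holds under A1–A3 of Frahm et al. (2018), whose Theorem 2 uses MCAR only to obtain a score with mean zero. The construction is local. We claim neither global uniqueness of the root nor efficiency.

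**Corollary 1.** *Let $\mathcal R$ be stepwise and the reference distribution normal. An M-estimator that satisfies R1–R3 and is MAR-consistent for $(\mu,\Omega)$ exists if and only if $\mathcal R$ is nested.*

We do not settle the remaining families, which are not nested and contain no fork.

## A. Proofs

Identities between functions are understood almost everywhere.

### A.1. Auxiliary Results

At a regular point $(\theta,p)$, put
$$B(\theta',g,h)=\sum_r\int\phi_r\,h_r\,f_{\theta',g}\,dx .$$

**Lemma 1.** *For $\gamma\in\mathcal D_0$ and $h\in\mathcal H$,*
$$\partial_{\theta'}B(\theta',g_0,p)\big|_{\theta'=\theta}=\partial_\theta t(\theta,g_0),\tag{5}$$
$$B(\theta,\gamma,p)=\partial_\varepsilon t(\theta,g_0+\varepsilon\gamma)\big|_{\varepsilon=0},\tag{6}$$
*and $B(\theta,g_0,h)=0$. Under $f_{\theta,g_0}$,*
$$\phi_r=\mathrm E(\phi_{[m]}\mid X_r),\qquad\mathrm E\phi_r=0.\tag{7}$$
*The bilinear form $(\gamma,h)\mapsto B(\theta,\gamma,h)$ has finite rank on $\mathcal D\times\mathcal H$.*

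*Proof.* On each finite-dimensional family through $(\theta,g_0,p)$, continuity identifies $T$ locally with the root given by the implicit function theorem. Differentiation gives the first three identities.

Taking $h_r=\zeta(x_r)=-h_{[m]}$, with all other entries zero, gives the first part of (7). This is the familiar orthogonality to the scores of the mechanism (Tsiatis, 2006). It implies $\mathrm E\phi_r=\mathrm E\phi_{[m]}=B(\theta,g_0,p)=0$.

Let $\vartheta=T(\theta,g_0,p)$, and consider those $\gamma\in\mathcal D_0$ and $h\in\mathcal H$ for which
$$\Psi(\vartheta;\theta,\gamma,p)=0,\qquad\Psi(\vartheta;\theta,g_0,h)=0 .$$
They form subspaces of finite codimension in $\mathcal D$ and $\mathcal H$. By bilinearity,
$$\Psi(\vartheta;\theta,g_0+\varepsilon\gamma,p+\delta h)=\varepsilon\delta\,\Psi(\vartheta;\theta,\gamma,h).$$
For $\delta=0$ and small $\varepsilon$, the root is thus still $\vartheta$. Let $H_\varepsilon$ be the Jacobian there. The derivative of the root in $\delta$ is $-\varepsilon H_\varepsilon^{-1}\Psi(\vartheta;\theta,\gamma,h)$, and its first component vanishes by MAR-invariance. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $B(\theta,\gamma,h)=0$. A bilinear form that vanishes on a product of subspaces of finite codimension has finite rank. ∎

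A *triangular kernel* on $\mathbb R^d\times(0,\infty)$ is a finite sum $K(y,v)=\sum_i\alpha_i(y)c_i(v)$, with locally integrable factors, that vanishes for $|y|>v$. It has the following support property.

**SUP:** There is a finite set such that, on every interval $[v_0,v_1]\subset(0,\infty)$ avoiding it, $K$ has a representation with linearly independent $\alpha_i$ that vanish for $|y|>v_0$.

To see this, let $E_v$ be the space of those functions in the span of the $\alpha_i$ that vanish for $|y|>v$. These spaces increase with $v$ and have bounded dimension, so they change only finitely often. Moreover, $K(\cdot,v)\in E_v$ for almost every $v$. Now choose a basis of $E_{v_0}$.

**Lemma 2.** *Consider a regular point and a step $r,\,r-j$. Let $y$ be a standardized version of $x_{r-j}$, and let $e$ be the standardized residual of $x_j$ on $x_{r-j}$. There is a triangular kernel $K$ such that*
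$$\Delta(y,e):=\tfrac12\big\{\phi_r(y,e)+\phi_r(y,-e)\big\}-\phi_{r-j}(y)=|e|\,K\big(y,\sqrt{|y|^2+e^2}\,\big).$$

*Proof.* Integrating out one coordinate maps a generator $\gamma\in\mathcal D$ to $W\gamma(u)=\int_{\mathbb R}\gamma(u+s^2)\,ds$. The map $W^2\gamma(u)=\pi\int_u^\infty\gamma$ is a bijection of $\mathcal D$, and so is $W$. Hence the marginal generator $\bar\gamma=W^{m-|r|}\gamma$ runs through all of $\mathcal D$.

Take $h_r=\zeta(y)=-h_{r-j}$ for a test function $\zeta$, with all other entries zero. Substituting $u=|y|^2+e^2$ gives
$$B(\theta,\gamma,h)=\iint\zeta(y)\,L(y,u)\,\bar\gamma(u)\,du\,dy .$$
Here $L(y,u)=\Delta(y,e)/e$ with $e=\sqrt{u-|y|^2}$ if $u>|y|^2$, and $L=0$ otherwise. By R1, $L$ is locally integrable.

Write the last integral as $\langle\zeta,\bar\gamma\rangle$. By Lemma 1 this form has finite rank, so there are finitely many $\zeta_i,\bar\gamma_i$ with $\langle\zeta,\bar\gamma\rangle=\sum_i\langle\zeta,\bar\gamma_i\rangle\langle\zeta_i,\bar\gamma\rangle$. Thus $L$ is the sum of the products of the locally integrable functions $\int L\bar\gamma_i\,du$ and $\int L\zeta_i\,dy$. Put $K(y,v)=L(y,v^2)$. ∎

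The next lemma shows that triangular kernels in different directions cannot cancel. Removing ridge functions by directional derivatives is a classical device (Diaconis and Shahshahani, 1984). We write $n^\perp$ for $n$ rotated by a right angle.

**Lemma 3.** *Let $n_1,\dots,n_N\in\mathbb R^2$ be pairwise non-parallel unit vectors, let $a_k\in L^1_{\rm loc}(\mathbb R)$, and let $K_k$ be triangular kernels on $\mathbb R\times(0,\infty)$. If*
$$\sum_{k=1}^N\Big\{a_k(n_k\cdot z)+|n_k^\perp\cdot z|\,K_k(n_k\cdot z,|z|)\Big\}=0\quad\text{on }\mathbb R^2,$$
*then every $K_k$ vanishes.*

*Proof.* It suffices to consider an interval $[v_0,v_1]$ on which SUP holds for all $k$. There we have $K_k=\sum_i\alpha_{ki}(x)c_{ki}(v)$, where for each $k$ the $\alpha_{ki}$ are linearly independent and supported in $[-v_0,v_0]$. We must show that the vector $c=(c_{ki})$ vanishes.

*Step 1: Differential equations for $c$.* For any vector function $c$ on an open interval $I\subseteq(v_0,\infty)$, define on the annulus $|z|\in I$
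$$F_k(z)=|n_k^\perp\cdot z|\sum_i\alpha_{ki}(n_k\cdot z)\,c_{ki}(|z|),\qquad F=\sum_kF_k .$$
The operator $D=\prod_k(n_k^\perp\cdot\nabla)$ annihilates every $a_k(n_k\cdot z)$. So the given $c$ satisfies $DF=0$, in the sense of distributions, with $I=(v_0,v_1)$.

Use polar coordinates $(v,\omega)$, and let $\omega_k$ be the angle of $n_k$. With $C_j$ the Chebyshev polynomials of the first kind,
$$\int_0^{2\pi}F_k\exp(-\mathrm ij\omega)\,d\omega=2\exp(-\mathrm ij\omega_k)\sum_ic_{ki}(v)\int_{-v_0}^{v_0}\alpha_{ki}(x)\,C_{|j|}(x/v)\,dx .$$
The last integrals are polynomials in $1/v$. The coefficients of $D$ in polar coordinates are polynomials in $1/v$, $\cos\omega$ and $\sin\omega$. Taking Fourier coefficients therefore turns $DF=0$ into an equivalent countable system $(\ast)$ of linear differential equations for $c$, with coefficients polynomial in $1/v$. This system is the same for every $I\subseteq(v_0,\infty)$.

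*Step 2: A smooth complex solution of $(\ast)$ on a half-line vanishes for large $v$.* Far from the origin, the strips $|n_k\cdot z|\le v_0$ are disjoint. Hence $DF_k=0$ there for each $k$.

Put $x=n_k\cdot z$ and $e=n_k^\perp\cdot z$, and work on a half-plane $e>e_0$ with $e_0$ large. A distribution that is supported in the strip $|x|\le v_0$ and is constant in a transversal direction must vanish. We may therefore cancel all factors of $D$ except $\partial_e$. This gives $F_k=\beta(x)$ for some function $\beta$, that is,
$$\sum_i\alpha_{ki}(x)c_{ki}(v)=\beta(x)\,(v^2-x^2)^{-1/2},\qquad|x|\le v_0,$$
for all large $v$. The left side stays in a finite-dimensional space. However, the functions $(v^2-x^2)^{-1/2}$ with $v>v_0$ are linearly independent on every subset of $[-v_0,v_0]$ of positive measure. Indeed, a linear relation extends analytically, and the singularity belonging to the smallest $v$ cannot cancel. So $\beta=0$, and all $c_{ki}$ vanish for large $v$.

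*Step 3: Return to $(v_0,v_1)$.* Relabel the unknowns as $c_1,c_2,\dots$. The ring of differential operators with coefficients in $\mathbb C(v)$ has division with remainder, so its left ideals are principal (Ore, 1933). Consider the left module of rows generated by $(\ast)$. Among its rows that involve only $c_1,\dots,c_l$, the $l$th entries form a left ideal. Choose such a row whose $l$th entry $P_l$ generates this ideal, taking the zero row if the ideal is zero. By successive elimination, the chosen rows generate the module. They form a triangular system.

Suppose that some $P_l$ is zero or has positive order. Work on a half-line beyond all zeros and poles of the nonzero coefficients of the triangular system. Put $c_1=\dots=c_{l-1}=0$, and let $c_l\not\equiv0$ be an analytic solution of $P_lc_l=0$. Solve the remaining rows successively for the remaining unknowns, taking zero when the row is zero. The result is analytic. It satisfies each equation of $(\ast)$ outside a finite set, and hence everywhere. This contradicts Step 2.

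Thus every $P_l$ is a nonzero rational function. Each chosen row is a finite combination of equations in $(\ast)$, so the given $c$ satisfies the triangular system on $(v_0,v_1)$ outside a finite set. It follows successively that $c_1=c_2=\dots=0$. ∎

### A.2. Proof of Proposition 1

Fix $p$. The $\theta$ for which $(\theta,p)$ is regular form an open set, on which $\phi$ is continuous in $L^1_{\rm loc}$.

Let $o=r\setminus\{i,j\}$ and $y=\Sigma_o^{-1/2}(x_o-\mu_o)$, omitting $y$ if $o$ is empty. Let $z_1$ be the standardized residual of $x_i$ on $x_o$, and let $z_2$ be that of $x_j$ on $x_{r-j}$. Write the partial correlation of $x_i$ and $x_j$ given $x_o$ as $\cos\tau$ with $0<\tau<\pi$. We call $\tau$ the *angle of the fork*. With $n_1=(1,0)$ and $n_2=(\cos\tau,\sin\tau)$, we have
$$\phi_{r-j}=a_1(y,n_1\cdot z),\qquad\phi_{r-i}=a_2(y,n_2\cdot z).$$
The maps $S_{r,j}$ and $S_{r,i}$ are the orthogonal reflections of the $z$-plane that fix $n_1$ and $n_2$, respectively. For $l=1,2$, put
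$$\Delta_l(y,x,e)=\tfrac12\big\{\phi_r(y,xn_l+en_l^\perp)+\phi_r(y,xn_l-en_l^\perp)\big\}-a_l(y,x).$$
These functions depend continuously on $\theta$ in $L^1_{\rm loc}$. By Lemma 2, for almost every fixed $y$ we have $\Delta_l=|e|\,K_l\big(x,\sqrt{x^2+e^2}\big)$ with triangular kernels $K_l$ on $\mathbb R\times(0,\infty)$.

Suppose that $\tau=\pi d_1/d_2$ in lowest terms. The two reflections then generate a finite dihedral group $\mathcal G$. For both $l=1$ and $l=2$,
$$\frac12\sum_{O\in\mathcal G}\phi_r(y,Oz)=\sum_{n\in\mathcal Gn_l}\Big\{a_l(y,n\cdot z)+|n^\perp\cdot z|\,K_l(n\cdot z,|z|)\Big\}.$$
Subtract the two identities, collect parallel directions, and apply Lemma 3. The angles in $\mathcal Gn_1$ are the multiples of $2\pi/d_2$, and those in $\mathcal Gn_2$ are these multiples shifted by $\tau$. There are three cases.

1. If $d_2$ is even, the orbits are disjoint and each is closed under $n\mapsto-n$. Hence $\Delta_1$ and $\Delta_2$ are odd in $x$.
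2. If $d_2$ is odd and $d_1$ is even, the orbits coincide and contain no opposite vectors. Hence $\Delta_1=\Delta_2$.
3. If $d_1$ and $d_2$ are odd, then $\mathcal Gn_2=-\mathcal Gn_1$ and neither orbit contains opposite vectors. Hence $\Delta_1(y,x,e)=\Delta_2(y,-x,e)$.

Each case occurs for a dense set of angles. It therefore occurs for a dense set of $\theta$, because $\tau$ can be varied through $\Sigma_{ij}$. By continuity, all three conclusions hold at every regular $\theta$. The last two make $\Delta_1=\Delta_2$ even in $x$, and the first makes it odd. So $\Delta_1=\Delta_2=0$, which is (1). ∎

### A.3. Proof of Theorem 1

Every step of $\mathcal R$ belongs to a fork, so (1) holds for all steps. Every pattern is reached from $[m]$ by steps. For $\gamma\in\mathcal D$, the $x_r$-marginal of $f_{\theta,\gamma}$ is invariant under $S_{r,j}$. Following a chain of steps, we obtain
$$\int\zeta(x_r)\,\phi_r\,f_{\theta,\gamma}\,dx=\int\zeta(x_r)\,\phi_{[m]}\,f_{\theta,\gamma}\,dx$$
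for all bounded $\zeta$. Use this with $\zeta=p_r$ and with $\zeta=1$. Then (6) becomes
$$\int\phi_r\,f_{\theta,\gamma}\,dx=\partial_\varepsilon t(\theta,g_0+\varepsilon\gamma)\big|_{\varepsilon=0},\qquad r\in\mathcal R,\ \gamma\in\mathcal D_0.\tag{8}$$

*Step 1: The mechanism affects only the odd part of $\phi$.* Fix $h\in\mathcal H$. Take $(\theta,\delta)$ near $(\theta_0,0)$ such that $\delta\ne0$ and all fork angles are irrational multiples of $\pi$. Such $\theta$ are dense. Let $\phi^\delta$ and $B^\delta$ belong to the regular point $(\theta,p^0+\delta h)$. Let $\chi_r$ be the even part of $\phi_r^\delta-\phi_r^0$ under $x_r\mapsto2\mu_r-x_r$. We show by induction on $|r|$ that $\chi_r=0$.

Let $|r|=1$. The right side of (8) does not depend on $\delta$, and the map $W$ from Lemma 2 is bijective. In the standardized coordinate $z$, the function $\chi_r$ is thus orthogonal to every $\bar\gamma(z^2)$ with $\bar\gamma\in\mathcal D$ and integral zero. So $\chi_r$ is constant, and by (7) it is zero.

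Let $|r|\ge2$, and choose a fork at $r$. By (1) and the induction hypothesis, $\chi_r$ changes sign under both reflections. It is therefore invariant under their product, which is an irrational rotation of the $z$-plane. Hence it depends only on $(y,|z|)$. Then it is also invariant under each reflection, so $\chi_r=0$.

*Step 2: Variation of the scatter matrix.* By Step 1, $\phi_r^\delta-\phi_r^0$ has mean zero under $f_{\theta',g_0}$ whenever $\theta'=(\mu,\Sigma')$. For these $\theta'$,
$$B^\delta(\theta',g_0,p^0+\delta h)-B^0(\theta',g_0,p^0)=\delta\,B^\delta(\theta',g_0,h).$$
By (5), the derivative of the left side in $\Sigma'$ vanishes at $\Sigma'=\Sigma$. Divide by $\delta$ and let $(\theta,\delta)\to(\theta_0,0)$, using R2. From now on, $\phi$ and $B$ belong to the reference model. We have shown that
$$\partial_\Sigma B(\theta,g_0,h)\big|_{\theta=\theta_0}=0\qquad\text{for all }h\in\mathcal H.\tag{9}$$

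*Step 3: All patterns give the same gradient.* Consider a step $r,\,r-j$. Put $\Gamma=\phi_r-\phi_{r-j}$ and $f=f_{\theta_0,g_0}$, and evaluate all derivatives at $\theta_0$. Taking $h_r=\zeta(x_{r-j})=-h_{r-j}$ in (9) gives $\partial_\Sigma\mathrm E_\theta(\zeta\Gamma)=0$ for all $\zeta\in\mathcal B$. In particular, $\partial_\Sigma\mathrm E_\theta\Gamma=0$.

Choose $l\in r-j$. The shear $x_j\mapsto x_j+s(x_l-\mu_l)$ changes only the scatter matrix. Differentiating in $s$ gives
$$\int\zeta(x_{r-j})\,(x_l-\mu_l)\,\Gamma\,\partial_{x_j}f\,dx=0\qquad\text{for all }\zeta\in\mathcal B.$$
By R2, $\Gamma\,\partial_{x_j}f$ is integrable. Its integral over the variables outside $r-j$ must therefore vanish, and so $\partial_{\mu_j}\mathrm E_\theta\Gamma=0$.

Now move $\mu$ within the hyperplane on which the reference residual of $x_j$ on $x_{r-j}$ is zero. The law of $X_r$ stays invariant under $S_{r,j}$, while $\Gamma\circ S_{r,j}=-\Gamma$ by (1). So $\mathrm E_\theta\Gamma$ stays zero. These directions and the $j$th coordinate direction span $\mathbb R^m$. Altogether, $\partial_\theta\mathrm E_\theta\Gamma=0$.

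Thus $\partial_\theta\mathrm E_\theta\phi_r$ is the same for all $r\in\mathcal R$, and by (5) it equals $\partial_\theta t(\theta_0,g_0)$. Descending through forks shows that $\mathcal R$ contains two different singletons $\{i\}$ and $\{j\}$. The corresponding expectations depend only on $(\mu_i,\Sigma_{ii})$ and on $(\mu_j,\Sigma_{jj})$, respectively. Their common gradient is therefore zero. Every $\theta$ near $\theta_0$ can serve as the reference parameter, so $t(\cdot,g_0)$ is constant near $\theta_0$. ∎

### A.4. Proof of Theorem 2

We work at the reference model. Let $\mathcal Q$ be the space of quadratic forms in $X-\mu$, centered to have mean zero. The normal likelihood score identifies the directions of change of $\Sigma$ with the elements of $\mathcal Q$. The operator
$$\mathcal IQ=\sum_rp_r^0\,\mathrm E(Q\mid X_r)$$
maps $\mathcal Q$ into itself. It is invertible because $\mathrm E(Q\,\mathcal IQ)\ge p^0_{[m]}\mathrm EQ^2$. By (5) and (7), the derivative of a MAR-invariant component in the direction $Q$ is
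$$\sum_rp_r^0\,\mathrm E(\phi_rQ)=\mathrm E(\phi_{[m]}\,\mathcal IQ).$$

We claim that, in both cases, (1) holds for one fixed step $r,\,r-j$ and every MAR-invariant component. In case (i), this is Proposition 1. In case (ii), Lemma 2 and SUP show that, for almost every $y$, the function $\Delta(y,\cdot)$ vanishes near $e=0$. For almost every $y$ it is analytic on $\mathbb R$, so it vanishes identically.

Let $e$ be the standardized residual of $X_j$ on $X_{r-j}$. It is standard normal and independent of $X_{r-j}$. By (7) and (1),
$$\mathrm E\big(\phi_{[m]}(e^2-1)\big)=\mathrm E\big(\phi_r(e^2-1)\big)=\mathrm E\big(\phi_{r-j}(e^2-1)\big)=0 .$$
So every MAR-invariant component has derivative zero in the direction $Q^*=\mathcal I^{-1}(e^2-1)$.

The derivative of $\Omega$ vanishes only in the direction that rescales $\Sigma$. This corresponds to $Q_0=(X-\mu)^\top\Sigma^{-1}(X-\mu)-m$. The quadratic part of $\mathcal IQ_0$ is
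$$\sum_rp_r^0\,(X_r-\mu_r)^\top\Sigma_r^{-1}(X_r-\mu_r),$$
which has rank $m\ge2$, whereas $e^2$ has rank one. Hence $Q^*$ is not a multiple of $Q_0$. Some entry of $\Omega$ thus has a nonzero derivative in the direction $Q^*$, and it cannot be a MAR-invariant component. ∎

### A.5. Proof of Theorem 3

On the support of (4) we have $z_k^2\ge1$, so (4) is smooth. The function $J_kc_\eta$ is smooth and vanishes on $[0,2]$. For large $\xi$, integrating by parts $k-1$ times shows that its $l$th derivative is $O(\xi^{-k/2-l})$. It follows that (2)–(4) and their first two derivatives in the parameters are bounded in $x$, locally uniformly in the parameters.

(i) At the true $(\mu,\Omega)$, the vector $Z=(Z_1,\dots,Z_m)$ is spherical. Write the density of its first $k$ coordinates as $G_k(\xi_k)$. Choose $\eta_k$ such that
$$\int c_{\eta_k}(u)\,G_k(u)\,du=0.\tag{10}$$
That is, $\eta_k=\int u\kappa G_k\big/\int\kappa G_k$, and any value will do if the denominator is zero. This choice does not involve the mechanism.

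Under MAR, $\mathrm P(M\ge k\mid X)=1-\sum_{|r|<k}p_r(X_r)$ is a function $\bar p_k(y)$ of $y=(Z_1,\dots,Z_{k-1})$. So (2) has mean zero by symmetry in $Z_k$.

For (3), we use the classical relation between marginal generators (Fang et al., 1990),
$$G_1(\xi)=\text{const}\cdot\int_\xi^\infty(u-\xi)^{(k-3)/2}G_k(u)\,du .$$
Let $I^a$ denote the Riemann–Liouville integral of order $a$. For $c=c_{\eta_k}$, the function $\xi^{-1/2}J_kc(\xi)$ is a positive multiple of $I^{(k-1)/2}c^{(k-1)}$. Fubini's theorem and $I^{(k-1)/2}I^{(k-1)/2}c^{(k-1)}=c$ give
$$\mathrm E(J_kc)(Z_1^2)=\int_0^\infty\xi^{-1/2}J_kc(\xi)\,G_1(\xi)\,d\xi=\lambda_k\int c\,G_k\,du\tag{11}$$
with a constant $\lambda_k>0$. This vanishes by (10).

For (4), replace $s_k$ by $s_k/\sqrt a$ with $a$ near one, and keep all other parameters at their true values. Substituting $u=|y|^2+Z_k^2$ shows that the mean of (4) is
$$\sqrt a\int\bar p_k(y)\,w(|y|^2)\int_{|y|^2}^\infty c\big(|y|^2+a(u-|y|^2)\big)\,G_k(u)\,du\,dy.\tag{12}$$
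Only $|y|\le1$ contributes, and $c$ is supported in $[2,3]$. For $a=1$, the inner integral is thus the one in (10), and it vanishes.

(ii) Order the parameters as $b_1,\,b_2,\eta_2,s_2,\,\dots,\,b_m,\eta_m,s_m$, and match them with (2), (3) and (4) at each level. No equation involves a parameter of a higher level. The mean of (2) does not involve $\eta_k$ and remains zero when $s_k$ alone is changed. Equation (3) does not involve $s_k$. Hence $H$ is block triangular.

The diagonal block for $b_k$ is
$$-s_k^{-1}\,\mathrm E\Big(\bar p_k\,w(\xi_{k-1})\tanh'(Z_k)\,(1,Z_1,\dots,Z_{k-1})^\top(1,X_1,\dots,X_{k-1})\Big).$$
It is nonsingular, because $\bar p_k>0$ and the two vectors are related by an invertible linear map. By (11), the entry for $\eta_k$ is $-\lambda_k\int\kappa G_k\,du\ne0$.

Finally, by (10) and integration by parts, the derivative of (12) at $a=1$ is
$$\int\bar p_k(y)\,w(|y|^2)\int(u-\eta_k)\left\{-(u-|y|^2)\frac{G_k'(u)}{G_k(u)}\right\}\kappa(u)G_k(u)\,du\,dy .$$
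For the normal distribution, the term in braces is a positive multiple of $u-|y|^2$. For the $t$-distribution with $\nu$ degrees of freedom, it is a positive multiple of $(u-|y|^2)/(u+\nu\Sigma_{11})$. Both are strictly increasing in $u$. Since $\eta_k$ is the mean of $u$ under the weight $\kappa G_k$, the inner integral is a positive multiple of the covariance of two strictly increasing functions. It is therefore positive.

(iii) The bounds at the start of the proof give R1 and R2, because the $\theta$-derivatives of normal and $t$-densities are locally dominated by integrable functions. Parts (i) and (ii) give R3. The true regression parameters, together with the $\eta_k$ from (10), define an M-functional that does not depend on $p$. The pair $(\mu,\Omega)$ is a smooth function of it. ∎

### A.6. Proof of Corollary 1

If $\mathcal R$ is nested, apply Theorem 3. Conversely, if such an estimator exists, $\mathcal R$ has no fork by Theorem 2. There is only one pattern of size $m$. If there is at most one of size $k+1$, then every pattern of size $k$ arises from it by a step, and two such patterns would form a fork. By downward induction, there is at most one pattern of each size, and each incomplete pattern is contained in the next larger one. ∎
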